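# Feature Selection via Mutual Information: The Optimal Bound on the Regression Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional mutual information is a standard score for deciding which features to discard. Beraha, Metelli, Papini, Tirinzoni and Restelli proved that, for a real target bounded by $B$, discarding features of score $\nu$ raises the minimum mean squared error by at most $2B^2\nu$. We replace this bound by the exact worst-case trade-off among the score, the added error and an upper bound on the irreducible error. The result holds for targets in any separable Hilbert space, and it needs only a moment of some order $p>2$. Every point of the trade-off is attained by a problem with two features. The proof rests on a new lower bound for mutual information in terms of two independent draws of the target. As a consequence, we obtain the largest stopping threshold for which backward elimination respects a prescribed error.

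## I. Introduction

Filter methods choose features without training a model, so their usefulness depends on what their score says about prediction error. A common score is the *conditional mutual information* (CMI) between the target and the discarded features, given the retained ones. Brown et al. [2] justified it through conditional likelihood.

Beraha et al. [1] connected the CMI to the mean squared error (MSE). Let $\sigma^2$ be the minimum MSE with all the features, and let $s=\sigma^2+\Delta$ be the minimum MSE after discarding features of score $\nu$. Their Theorem 1 states that, for a real target with $|Y|\le B$,

$$\Delta\le 2B^2\nu. \tag{1}$$

The same inequality holds for bounded vectors, by a theorem of Wu and Verdú [3]. To our knowledge, it is still the best available bound under these hypotheses. Its constant cannot be lowered, but it is never attained when $\Delta>0$. It also makes no use of a small irreducible error, and it excludes unbounded targets.

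In this paper we determine the optimal form of (1). Let $\psi(t)$ be the mutual information between two fair signs with squared correlation $t$. For every $p\in(2,\infty]$, and in every dimension, we prove that $\|Y\|_p\le B$ implies

$$\nu\ \ge\ \min_{\Delta/s\,\le\, t\,\le\, 1}\Big(\frac{\Delta}{B^2t}\Big)^{p/(p-2)}\psi(t),$$

where the exponent is $1$ for $p=\infty$. The right side is the least score among problems with added error $\Delta$ and total error at most $s$. For bounded targets it equals $(s/B^2)\psi(\Delta/s)$, and (1) is the first term of its power series.

Section II fixes the notation. Section III proves the underlying information inequality (III-A), the main theorem (III-B), and bounds under other tail conditions (III-C). Section IV derives the optimal stopping condition. Sections V and VI compare the results with earlier work.

## II. Preliminaries

The features form a random vector $X\in\mathbb R^d$. The target $Y$ lies in a separable real Hilbert space with norm $|\cdot|$, and $\mathbb E|Y|^2<\infty$. We write $\|Y\|_p$ for the $L^p$ norm of $|Y|$. Logarithms are natural.

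### A. Notation

Let $A$ index the discarded features and let $Z=X_{\bar A}$ be the retained ones. Set

$$\sigma^2=\mathbb E\big|Y-\mathbb E[Y|X]\big|^2,\qquad s=\mathbb E\big|Y-\mathbb E[Y|Z]\big|^2,\qquad \Delta=s-\sigma^2 .$$

Draw $Y_1,Y_2$ from the conditional law of $Y$ given $Z$, so that $X,Y_1,Y_2$ are conditionally independent given $Z$. Put

$$W=\tfrac12|Y_1-Y_2|.$$

A variance is half the expected squared distance between two independent copies, so $s=2\,\mathbb E W^2$.

### B. Entropy and Mutual Information

The score $\nu=\nu(A)=I(Y;X_A|Z)$ is the Kullback–Leibler divergence of the law of $(X,Y)$ from that of $(X,Y_1)$. Our bounds are trivial if $\nu=\infty$, so we assume $\nu<\infty$. Let $g$ be the density of the first law with respect to the second, and let $G_i=g(X,Y_i)$. The two laws have the same $X$-marginal and the same $(Z,Y)$-marginal. Hence

$$\nu=\mathbb E[G_1\log G_1],\qquad \mathbb E[G_i|X]=1,\qquad \mathbb E[G_i|Z,Y_1,Y_2]=1. \tag{2}$$

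Given $X$, the variables $G_1,G_2$ are i.i.d. We also use the chain rule and Pinsker's inequality $D_{\rm KL}\ge2D_{\rm TV}^2$ [13].

For $t\in[0,1]$, define

$$\psi(t)=\frac{1+\sqrt t}{2}\log(1+\sqrt t)+\frac{1-\sqrt t}{2}\log(1-\sqrt t)=\sum_{j\ge1}\frac{t^j}{2j(2j-1)}. \tag{3}$$

This function is increasing and convex, with $\psi(t)\ge t/2$, $\psi(1)=\log2$ and $\psi'(1-)=\infty$. Setting $\psi(t)=t/2$ for $t<0$ extends it to a convex function on $(-\infty,1]$.

The following problems will turn out to be the worst cases.

**Example 1.** Fix $\alpha\in(0,1]$, $w>0$ and $t\in[0,1]$. Take three independent variables: a symmetric $X_1\in\{-1,0,1\}$ with $\mathbb P(X_1\ne0)=\alpha$, a fair sign $X_2$, and a sign $\xi$ with mean $\sqrt t$. Let $Y=wX_1X_2\xi$, and discard $X_2$. Given $X_1\neq0$, the target is uniform on $\pm w$ and has squared correlation $t$ with $X_1X_2$. Therefore

$$s=\alpha w^2,\qquad \Delta=\alpha w^2t,\qquad \nu=\alpha\psi(t),\qquad \|Y\|_p=\alpha^{1/p}w .$$

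## III. Feature Selection via Mutual Information

The proof of (1) in [1] applies Pinsker's inequality separately at each value of $X$. We instead fix a pair of target values and average over $X$ first. This gives an inequality that does not involve the geometry of the target, and the error bounds follow from it.

### A. Bounding the Score with Two Draws of the Target

For $a,b\ge0$, let

$$\ell(a)=\frac{a\log a}{a-1}=\int_0^1\frac{a\,du}{1-u+ua},\qquad S(a,b)=\tfrac12(a-b)\big(\ell(a)-\ell(b)\big),$$

with $\ell(0)=0$ and $\ell(1)=1$. The function $\ell$ is continuous and increasing, so $S\ge0$. If $G,G'\ge0$ are i.i.d. with mean one and $\mathbb E[G\log G]<\infty$, then

$$\mathbb E\,S(G,G')=\mathbb E[(G-1)\ell(G)]=\mathbb E[G\log G]. \tag{4}$$

All terms are integrable because $0\le\ell(a)\le1+\log^+a$.

**Lemma 1.** *For all $a,b\ge0$,*

$$S(a,b)\ \ge\ a+b-2+2\psi(1-ab). \tag{5}$$

*Proof.* By symmetry and continuity, assume $a\ge b>0$. Write $k=ab$ and $m=a+b$.

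Suppose first that $k\ge1$. The right side of (5) is then $(a-1)(1-b)$, which is nonpositive unless $a>1>b$. In that case let $G$ equal $a$ with probability $q=(1-b)/(a-b)$, and $b$ otherwise. Then $\mathbb EG=1$. Reweighting by $G$ moves the law by $q(a-1)=(1-q)(1-b)$ in total variation. By (4) and Pinsker's inequality,

$$2q(1-q)S(a,b)=\mathbb E[G\log G]\ge2q(1-q)(a-1)(1-b),$$

which gives (5).

Now fix $k\in(0,1)$ and regard $S$ as a function of $m\in[2\sqrt k,\infty)$. The integral formula for $\ell$ gives

$$S=\frac{(a-b)^2}{2}\int_0^1\frac{(1-u)\,du}{(1-u+ua)(1-u+ub)}=\int_0^1\frac{m^2-4k}{m+c_u}\,\frac{du}{2u},$$

where $c_u=\frac{1-u}{u}+\frac{uk}{1-u}\ge2\sqrt k$. Since

$$\frac{m^2-4k}{m+c_u}=m-c_u+\frac{c_u^2-4k}{m+c_u},$$

the function $S$ is convex in $m$.

We compute its tangent at $m=2$. There $a=1+r$ and $b=1-r$, with $r=\sqrt{1-k}\in(0,1)$. Put $L=a\log a+b\log b=2\psi(1-k)$. Using $\ell'(x)=(x-1-\log x)/(x-1)^2$, we find

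$$\ell(a)-\ell(b)=\frac Lr,\qquad a\ell'(a)+b\ell'(b)=2-\frac L{r^2}.$$

In particular $S=L$ at this point. Move along the curve $(ae^h,be^{-h})$, which keeps $k$ fixed. At $h=0$ we have $dm/dh=2r$ and

$$\frac{dS}{dh}=\frac{a+b}2\cdot\frac Lr+\frac{a-b}2\Big(2-\frac L{r^2}\Big)=2r .$$

The tangent thus has slope one, and convexity gives $S\ge L+m-2$. ∎

Define

$$K=\mathbb E[G_1G_2\,|\,Z,Y_1,Y_2],\qquad T=(1-K)_+\in[0,1].$$

Reweighting by $G_1G_2$ preserves the law of $X$ and turns $Y_1,Y_2$ into independent draws from the law of $Y$ given *all* the features. So $T$ is the fraction by which a pair of target values becomes less likely when the two draws share the discarded features as well.

**Theorem 1.** *For every set $A$,*

$$\nu\ \ge\ 2\,\mathbb E\,\psi(T)\qquad\text{and}\qquad \Delta\ \le\ 2\,\mathbb E[W^2T]. \tag{6}$$

*Proof.* Applying (4) conditionally on $X$ gives $\nu=\mathbb E\,S(G_1,G_2)$. Now condition on $(Z,Y_1,Y_2)$ instead. By (2), the term $G_1+G_2-2$ has conditional mean zero. Lemma 1 and Jensen's inequality yield

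$$\mathbb E\big[S(G_1,G_2)\,\big|\,Z,Y_1,Y_2\big]\ \ge\ 2\psi(1-K).$$

The left side is also nonnegative, so it is at least $2\psi(T)$. Taking expectations proves the first inequality.

By the reweighting described above,

$$\sigma^2=\tfrac12\mathbb E\big[|Y_1-Y_2|^2G_1G_2\big]=2\,\mathbb E[W^2K].$$

Hence $\Delta=2\,\mathbb E[W^2(1-K)]\le2\,\mathbb E[W^2T]$. ∎

Both inequalities are equalities in Example 1. There $T=t$ on the event $\{Y_1\ne Y_2\}$, which has probability $\alpha/2$, and $T=0$ elsewhere.

### B. Bounding the Regression Error

To use Theorem 1 we must control $W$ by the size of the target. For powers, the next lemma is a classical Clarkson-type inequality. Its proof adapts a standard monotonicity computation from the theory of the $p$-Laplacian [12].

**Lemma 2.** *Let $\Phi:[0,\infty)\to[0,\infty)$ be convex with $\Phi(0)=0$. For every measurable predictor $f$,*

$$2\,\mathbb E\,\Phi(W)^2\le\mathbb E\,\Phi\big(|Y-f(Z)|\big)^2 .$$

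*Proof.* Subtracting $f(Z)$ does not change $W$, so take $f=0$. Assume the right side is finite. The function $\gamma(x)=\Phi(x)/x$, with $\gamma(0)=0$, is nondecreasing. Let $V(y)=\gamma(|y|)\,y$. For $y\neq y'$, put $a=|y|$, $b=|y'|$ and $D=|y-y'|\le a+b$. Then

$$\langle V(y)-V(y'),y-y'\rangle=\tfrac12\big(\gamma(a)+\gamma(b)\big)D^2+\tfrac12\big(\gamma(a)-\gamma(b)\big)(a^2-b^2).$$

The last term is nonnegative. Multiplying it by $D^2/(a+b)^2\le1$ shows that the inner product is at least

$$D^2\,\frac{\Phi(a)+\Phi(b)}{a+b}\ \ge\ D^2\gamma\Big(\frac{a+b}2\Big)\ \ge\ D^2\gamma\Big(\frac D2\Big)=2D\,\Phi\Big(\frac D2\Big).$$

By Cauchy–Schwarz, $|V(y)-V(y')|\ge2\Phi(D/2)$. Since $Y_1,Y_2$ are i.i.d. given $Z$,

$$4\,\mathbb E\,\Phi(W)^2\le\mathbb E|V(Y_1)-V(Y_2)|^2\le2\,\mathbb E|V(Y)|^2=2\,\mathbb E\,\Phi(|Y|)^2. \qquad ∎$$

Fix $B>0$ and $p\in(2,\infty]$, and let $\theta=1-2/p$. For $0<\delta\le v$, define

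$$N(\delta,v)=\min_{\delta/v\,\le\,t\,\le\,1}\Big(\frac{\delta}{B^2t}\Big)^{1/\theta}\psi(t). \tag{7}$$

For finite $p$, let $t_p\in(0,1)$ solve $\theta\,t\,\psi'(t)=\psi(t)$, and let $t_\infty=0$. The proof below shows that $t_p$ exists and is unique, and that the minimum in (7) is attained at $t=\max\{\delta/v,t_p\}$.

**Theorem 2 (main result).**

*(i) Suppose that $2^{1/p}\|W\|_p\le B$. This holds in particular if $\|Y\|_p\le B$, or if $\|Y-f(Z)\|_p\le B$ for some predictor $f$. If $\Delta>0$, then*

$$\nu\ \ge\ N(\Delta,\ \sigma^2+\Delta).$$

*(ii) For all $0<\delta\le v\le B^2$, there is a problem with two features and a real target such that*

$$\|Y\|_p=B,\qquad \Delta=\delta,\qquad \sigma^2+\Delta\le v,\qquad \nu=N(\delta,v).$$

*If $\delta/v\ge t_p$, which always holds for $p=\infty$, then moreover $\sigma^2+\Delta=v$.*

*Proof.* The sufficient conditions in (i) follow from Lemma 2 with $\Phi(x)=x^{p/2}$ when $p<\infty$, and from the triangle inequality when $p=\infty$.

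We first construct a convex minorant of $\psi^\theta$. For $t\in(0,1)$, let $J$ be a random positive integer whose probabilities are proportional to the terms of the series (3). Put $e(t)=t\psi'(t)/\psi(t)=\mathbb EJ$. Then $te'(t)=\operatorname{Var}J>0$, so $e$ increases strictly from $1$ to $\infty$. For finite $p$, the equation $\theta e(t)=1$ therefore has a unique root $t_p$. Differentiation gives

$$t\,\frac{d}{dt}\log\frac{\psi^\theta}{t}=\theta e-1,\qquad t^2(\psi^\theta)''=\theta\psi^\theta\big[\operatorname{Var}J+e(\theta e-1)\big].$$

Thus $\psi^\theta/t$ decreases up to $t_p$ and increases afterwards, which locates the minimum in (7). Also, $\psi^\theta$ is convex on $[t_p,1]$. Define $\Psi(0)=0$ and

$$\Psi(x)=x\min_{x\le t\le1}\frac{\psi(t)^\theta}{t},\qquad 0<x\le1 .$$

This function is linear on $[0,t_p]$ and equals $\psi^\theta$ on $[t_p,1]$. When $t_p>0$, the two slopes agree at $t_p$. Hence $\Psi$ is convex and increasing, and $\Psi\le\psi^\theta$.

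By Theorem 1 and Hölder's inequality,

$$B^2\nu^\theta\ \ge\ \big(2^{1/p}\|W\|_p\big)^2\big(2\,\mathbb E\psi(T)\big)^\theta\ \ge\ 2\,\mathbb E\big[W^2\psi(T)^\theta\big]\ \ge\ 2\,\mathbb E\big[W^2\Psi(T)\big].$$

The weight $2W^2/s$ is a probability density. Jensen's inequality and the second part of (6) give

$$2\,\mathbb E\big[W^2\Psi(T)\big]\ \ge\ s\,\Psi\Big(\frac{2\,\mathbb E[W^2T]}{s}\Big)\ \ge\ s\,\Psi\Big(\frac\Delta s\Big)=B^2N(\Delta,s)^\theta .$$

This proves (i).

For (ii), use Example 1 with

$$t=\max\{\delta/v,\,t_p\},\qquad \alpha=\Big(\frac{\delta}{B^2t}\Big)^{1/\theta},\qquad w=B\alpha^{-1/p}.$$

Here $\alpha\le1$ because $\delta/t\le v\le B^2$. The example has $\|Y\|_p=B$, $s=B^2\alpha^\theta=\delta/t$, $\Delta=\delta$ and $\nu=\alpha\psi(t)=N(\delta,v)$. ∎

The condition $\|Y\|_p\le B$ forces $s\le B^2$, and $N$ is nonincreasing in $v$. So Theorem 2 identifies $N(\delta,v)$, over the whole possible range, as the least score compatible with added error $\delta$ and total error at most $v$. Vector targets are no worse than real ones.

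For bounded targets, the theorem reads $\nu\ge(s/B^2)\,\psi(\Delta/s)$. By (3), this is

$$\Delta\Big(1+\frac{\Delta}{6s}+\frac{\Delta^2}{15s^2}+\frac{\Delta^3}{28s^3}+\cdots\Big)\ \le\ 2B^2\nu . \tag{8}$$

This is strictly stronger than (1) whenever $\Delta>0$. When $\sigma=0$ it becomes $\Delta\le B^2\nu/\log2$. For (8) it is enough that the range of $Y$ has diameter at most $2B$.

For finite $p$, dropping the dependence on $\sigma$ gives

$$\Delta\ \le\ C_p\,\|Y\|_p^2\;\nu^{1-2/p},\qquad C_p=\max_{0<t\le1}\frac{t}{\psi(t)^{1-2/p}} . \tag{9}$$

Example 1 with $t=t_p$ attains equality for every $\alpha$. Hence both the exponent and the constant are optimal.

### C. Regression Error under Other Tail Conditions

Theorem 1 also gives a bound that needs nothing beyond finite variance. Let $\psi^*(x)=\max_{0\le t\le1}\{xt-\psi(t)\}$.

**Theorem 3.**

*(i) For every $\lambda>0$,*

$$\lambda\Delta\le\nu+2\,\mathbb E\,\psi^*(\lambda W^2). \tag{10}$$

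*Suppose that, given $Z$, the target is constant or uniform on two points. Then for each $\lambda$ there is a binary discarded feature for which equality holds.*

*(ii) If $\mathbb E\exp(|Y|^2/\kappa^2)\le2$ and $\nu>0$, then*

$$\Delta\le2\kappa^2\,\nu\log\Big(1+\frac1{2\nu}\Big). \tag{11}$$

*The ratio of the worst-case $\Delta$ to this bound tends to one as $\nu\to0$.*

*Proof.* (i) Combine (6) with $\lambda W^2T\le\psi(T)+\psi^*(\lambda W^2)$.

For equality, let the two points be at distance $2w(Z)$, and let $t(Z)$ maximize $\lambda w(Z)^2t-\psi(t)$ on $[0,1]$. Let the discarded feature report which point occurred, with error probability $(1-\sqrt{t(Z)})/2$. Where $w(Z)=0$, let it be an independent fair sign. Then

$$\lambda\Delta-\nu=\mathbb E\,\psi^*\big(\lambda w(Z)^2\big)=2\,\mathbb E\,\psi^*(\lambda W^2).$$

(ii) The function $\Phi(x)=(e^{x^2/\kappa^2}-1)^{1/2}$ is convex, because it is the $\ell^2$ norm of the nonnegative convex functions $(x/\kappa)^j/\sqrt{j!}$, $j\ge1$. Lemma 2 gives $2\,\mathbb E[e^{W^2/\kappa^2}-1]\le1$.

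Put $\mu=2\,\mathbb ET$. Since $T\le2\psi(T)$, Theorem 1 gives $\mu\le2\nu$. If $\mu=0$, then $\Delta=0$. Otherwise, (6) and Jensen's inequality for the density $2T/\mu$ give

$$\exp\Big(\frac{\Delta}{\kappa^2\mu}\Big)\le\frac2\mu\,\mathbb E\big[Te^{W^2/\kappa^2}\big]\le1+\frac1\mu .$$

As $\mu\log(1+1/\mu)$ is increasing, (11) follows.

For sharpness, fix $t>0$ and take Example 1 with $\alpha=\nu/\psi(t)$ and $w^2=\kappa^2\log(1+1/\alpha)$. Then $\mathbb E\exp(Y^2/\kappa^2)=2$. As $\nu\to0$, the ratio of $\Delta$ to the bound tends to $t/(2\psi(t))$, which tends to one as $t\to0$. ∎

Since $\psi^*(x)\le(x-\frac12)_+$, inequality (10) implies

$$\Delta\le2c^2\nu+2\,\mathbb E(W^2-c^2)_+\qquad\text{for every }c>0 .$$

The last term involves only the target and the retained features. Part (ii) shows that a sub-Gaussian target is not enough for a bound linear in $\nu$.

## IV. Algorithms

We use the backward elimination step of [2] and the cumulative stopping rule of [1], with a new threshold. Suppose that $\|Y\|_p\le B$ and $\sigma^2\le\bar\sigma^2$. The MSE of any predictor can serve as $\bar\sigma^2$, and $\bar\sigma=B$ is always allowed. For a tolerance $\delta\in(0,B^2]$, set

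$$\tau(\delta)=N\big(\delta,\ \min\{\bar\sigma^2+\delta,\ B^2\}\big).$$

**Algorithm 1 (Backward Elimination).**

- Begin with $A=\emptyset$ and a running total of zero.
- Find a retained feature $i$ that minimizes $I(Y;X_i\,|\,X_{\bar A\setminus\{i\}})$.
- If adding this value keeps the total at most $\tau(\delta)$, add it, move $i$ into $A$, and repeat while features remain. Otherwise stop.

**Theorem 4.** *The features retained by Algorithm 1 have minimum MSE at most $\sigma^2+\delta$. If $\delta<B^2$, every threshold larger than $\tau(\delta)$ violates this guarantee on some problem with $\|Y\|_p\le B$ and $\sigma^2\le\bar\sigma^2$.*

*Proof.* The function $\tau$ is continuous. It is also strictly increasing: as $\delta$ grows, the objective in (7) increases strictly, and the lower endpoint $\max\{\delta/(\bar\sigma^2+\delta),\delta/B^2\}$ does not decrease.

By the chain rule, the running total equals $\nu(A)$. If $\Delta>0$, then $s\le\min\{\bar\sigma^2+\Delta,B^2\}$, and Theorem 2 gives $\tau(\Delta)\le\nu(A)\le\tau(\delta)$. Hence $\Delta\le\delta$.

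Given a threshold $\tau'>\tau(\delta)$, choose $\delta'\in(\delta,B^2]$ with $\tau(\delta')\le\tau'$. The proof of Theorem 2(ii) provides an instance of Example 1 with $\|Y\|_p=B$ and $\sigma^2\le\bar\sigma^2$, in which discarding $X_2$ has score $\tau(\delta')$ and adds error $\delta'$. There $X_2$ is independent of $Y$, so

$$\nu(\{1\})=I(Y;X)=\nu(\{2\})+I(Y;X_1).$$

The last term is positive if $\alpha<1$. If $\alpha=1$, the two features are exchangeable. In either case, the algorithm with threshold $\tau'$ makes a first removal that adds error $\delta'>\delta$. ∎

When $I(Y;X)<\infty$, the same guarantee holds for forward selection stopped as soon as $I(Y;X)-I(Y;Z)\le\tau(\delta)$, since this difference is $\nu(A)$.

## V. Related Works

The closest results are Theorem 1 of Beraha et al. [1] and Theorem 10 of Wu and Verdú [3]. Both are squared versions of an inequality of Tao [4], whose best constant was found by Ahlswede [5]. Xu and Raginsky [6] apply the Wu–Verdú bound to Bayesian learning, and the recent preprint [9] uses a version under a sub-Gaussian condition. Optimality of the constant in (1) concerns only the limit $\Delta/s\to0$, whereas Theorem 2 determines the whole curve.

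For general losses, Györfi, Linder and Walk [7] bound the added risk by a multiple of $\sqrt\nu$, under boundedness or conditional sub-Gaussianity of the loss. Omanwar, Alajaji and Linder [8] extend this to Rényi, Jensen–Shannon and Sibson information measures. Bounds in those measures use different inputs and are not directly comparable with ours. For squared loss, no bound that depends only on $\nu$, $\|Y\|_p$ and an upper bound on $\sigma^2$ can improve on Theorem 2.

The idea of sharpening a divergence bound when the irreducible error is small appears in Yang, Eminyan, Schlüter and Ney [10]. They treat the zero-one error of a mismatched model, and their bound also rescales the function $x\mapsto\psi(x^2)$.

Theorem 1 contains a known special case. If $Y$ is discrete, $X$ determines $Y$ and $Z$ is constant, its first inequality becomes $H(Y)\ge2\log2\cdot\mathbb P(Y_1\ne Y_2)$. This is one of the inequalities of Harremoës and Topsøe [11]. We are not aware of an earlier statement of Lemma 1 or of the general form of Theorem 1.

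## VI. Numerical Comparison

Table I evaluates the stopping thresholds from their formulas. No data or estimation is involved. A larger threshold allows more information to be discarded under the same guarantee.

Since (1) does not apply to unbounded targets, the baseline for $p=4$ is obtained by truncation. Clip $Y$ radially at level $c$. The remainder has norm $(|Y|-c)_+\le|Y|^2/(4c)$. Applying (1) to the clipped target, with data processing and the triangle inequality, gives $\sqrt\Delta\le c\sqrt{2\nu}+B^2/(4c)$. The best $c$ yields $\Delta\le\sqrt2\,B^2\sqrt\nu$. So truncation finds the exponent in (9), but not the optimal constant $C_4\approx1.205$.

**Table I.** Thresholds in nats, for $B=1$ and $\delta=0.1$.

| Assumption | From (1) | $\tau$, $\bar\sigma^2=1$ | $\tau$, $\bar\sigma^2=0.1$ | $\tau$, $\bar\sigma^2=0$ |
|---|---|---|---|---|
| $p=\infty$ | 0.0500 | 0.0509 | 0.0553 | 0.0693 |
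| $p=4$ | 0.00500 | 0.00689 | 0.00689 | 0.00693 |

For bounded targets and a given $B$, the gain is a factor between $1$ and $2\log2\approx1.39$, and it is largest for noiseless problems. By Theorem 4, no further gain is possible.

## VII. Discussion and Conclusion

We have found the exact worst-case relation between the CMI of discarded features and the ideal regression error. It covers bounded targets and targets with a moment of any order $p>2$, in every dimension. In the worst case, the target is a fair sign of fixed amplitude on part of the feature space, and the discarded feature is a noisy copy of that sign.

As in [1], the results concern population quantities and unrestricted predictors. They do not account for error in estimating the CMI or for the limits of a particular model class. For sub-Gaussian targets, (11) is shown to be exact only as $\nu\to0$.
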